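\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\h}{\mathbf h}
\newcommand{\ff}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\w}{\mathbf w}
\newcommand{\WI}[1]{W^{\mathrm I,#1}}
\newcommand{\WH}[1]{W^{\mathrm H,#1}}
\newcommand{\WO}{W^{\mathrm O}}
\DeclareMathOperator{\ord}{ord}

\title{On the Depth--Width Tradeoff of Long-Term Memory\\ in Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent layers are stacked in the belief that depth captures long-term dependencies which width cannot. For Recurrent Arithmetic Circuits, Levine, Sharir, Ziv and Shashua proved this for two layers against one, and conjectured that the advantage continues at greater depths. However, on binary sequences their measure, the Start-End separation rank, is already maximal at depth two. We replace the single cut between Start and End by a sequence of cuts at shrinking time-scales, and obtain an exponential separation between every two consecutive depths. For an explicit function of $T$ bits, we show that the smallest depth $L$ circuit has size $2^{\Theta(T^{1/2^{L-1}})}$, up to a factor polynomial in $T$, simultaneously for all $L$. Thus each added layer takes a square root of the exponent. Here size bounds both the number of channels and the magnitudes of weights, states and Jacobians through time. The lower bound holds even for exponentially small correlation with the function. We extend the separation to gated linear recurrences with arbitrary Lipschitz activations and bounded norms, where one missing layer cannot be compensated by $2^{T^{\varepsilon}}$ channels. These networks have room to store the whole input, so the bounds apply beyond the reach of memory-bottleneck arguments.

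\medskip\noindent
\emph{Keywords:} Recurrent neural networks, state-space models, depth hierarchy, long term dependencies, correlation bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many recurrent networks now used for long sequences share one design: a layer multiplies its previous hidden state by a matrix computed from the layers below it~\cite{gu,gla,delta}. Such layers are used in deep stacks, and experiments have long associated the different layers of a recurrent network with different time-scales~\cite{hermans}. The basic theoretical question is whether layer $L+1$ gives access to long-term dependencies that $L$ layers cannot model with any feasible number of channels.

Levine, Sharir, Ziv and Shashua~\cite{levine} studied this question for Recurrent Arithmetic Circuits (RACs), a purely multiplicative form of this design. They measured long-term memory by the Start-End separation rank, the least number of terms needed to write the output as a sum of products of a function of the first half of the input and a function of the second half. This rank is at most the width for one layer, and combinatorially larger for two. They conjectured that it keeps growing with depth, with the aim of separating deeper networks from one another. That aim needs a different measure on binary sequences. Two layers of polynomial width already attain the largest separation rank that any function has, so the rank cannot force super-polynomial width at any depth above one.

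Later work has obtained depth hierarchies of other kinds. Lizaire et al.~\cite{lizaire} separate depths of multiplicative networks through the degree of the polynomial computed on real inputs. This argument does not apply to binary sequences of a given length, on which one sufficiently wide layer computes every function. Shakerinava et al.~\cite{shak} and Heo et al.~\cite{heo} relate depth to solvable groups and Lie algebras when the transition matrices are diagonal or commute. One layer with general matrices solves their tasks. The closest result is that of Zubi\'c et al.~\cite{zubic}, who allow general matrices and arbitrary gates, and separate $L+4$ layers from $L$ at finite precision. They count the bits that the state carries across a cut, and so their lower bound on width is at most polynomial in the sequence length. For feed-forward networks, an exponential hierarchy was recently proved by Safran~\cite{safran}. We know of no earlier super-polynomial separation on discrete sequences between depths $L+1$ and $L\ge2$ for recurrences with general transition matrices.

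In this paper we prove such a separation at every depth, with matching upper and lower bounds. We give a function of $T$ bits that needs RACs of size $2^{\Theta(T)}$ at depth one, $2^{\Theta(\sqrt T)}$ at depth two, $2^{\Theta(T^{1/4})}$ at depth three, and so on. Polynomial size first suffices at depth about $\log\log T$. Below these sizes, a network predicts the function essentially no better than the constant zero.

Section~\ref{sec:models} presents the networks and defines their size. The definition counts numerical range as well as channels, so our lower bound says that a network which is too shallow is either exponentially wide or has exponentially large weights, states or Jacobians. Section~\ref{sec:scales} defines what it means for a dependency to span several time-scales, and constructs a task with this property.

In Section~\ref{sec:results} we show that every such time-scale costs one layer. We then extend the hierarchy to gated networks with general activations. The same task is solved by a single ReLU recurrent layer, so this also separates non-linear recurrences from norm-bounded linear ones of enormous width. For linear recurrences without norm bounds, Merrill et al.~\cite{merrill} give a separation under complexity-theoretic assumptions.

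Our proof uses two ideas from earlier work. Cutting a sequence into blocks that shrink towards its end, and spending one block per layer, comes from the lower bound of Chen, Peng and Wu for decoder-only Transformers~\cite{cpw}. Removing an unknown factor by the Cauchy--Schwarz inequality is the method of Babai, Nisan and Szegedy~\cite{bns}, and our task is a polynomial analogue of the finite-field products used with that method in~\cite{bhk,ford}. The new step is to show that one application of the inequality removes a whole recurrent layer, at a price that depends only on the logarithm of its width.

\section{Recurrent Arithmetic Circuits and Gated Networks}\label{sec:models}

In this section we describe the two classes of networks to be analyzed. The input is $x=(x^1,\ldots,x^T)\in\{0,1\}^T$, where $T$ is a multiple of $4$. Expectations are over uniform inputs, logarithms are in base $2$, and $\|A\|_\infty$ is the largest absolute row sum of a matrix $A$.

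Let $\ff(x^t)=(1-x^t,x^t)$ be the one-hot encoding. An RAC~\cite{levine} of depth $L$ with $R$ channels has initial states $\h^{0,l}\in\R^R$ and computes
\begin{equation}\label{eq:rac}
\h^{t,l}=\big(\WH{l}\h^{t-1,l}\big)\odot\big(\WI{l}\h^{t,l-1}\big),\qquad
\h^{t,0}=\ff(x^t),\qquad y=\WO\h^{T,L}\in\R,
\end{equation}
where $\odot$ is the element-wise product. Each layer is linear in its own state:
\begin{equation}\label{eq:linear}
\h^{t,l}=A^{t,l}\h^{t-1,l}=J^{t,s,l}\h^{s,l},\qquad J^{t,s,l}=A^{t,l}A^{t-1,l}\cdots A^{s+1,l}\quad(0\le s\le t),
\end{equation}
with $A^{t,l}=\mathrm{diag}(\WI{l}\h^{t,l-1})\WH{l}$ and $J^{t,t,l}=I$. The matrix $J^{t,s,l}$ is the Jacobian of layer $l$ through time.

The \emph{size} of an RAC is the least $S\ge2$ that bounds $R$, the absolute values of the weights, and the absolute values of the entries of all $\h^{t,l}$ and $J^{t,s,l}$ on all inputs. Arithmetic is exact and numbers may be arbitrarily small. The condition on Jacobians is a weak form of numerical stability. Adding $2^{-b}$ to one channel changes the later states of its layer by $2^{-b}$ times a column of a Jacobian. If states stay within $\pm2^b$ both with and without such an error, the Jacobian entries are therefore at most $2^{2b+1}$.

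Practical architectures keep Equation~\eqref{eq:linear} but compute $A^{t,l}$ in richer ways. The variables \emph{visible} to layer $l$ at time $t$ are
\[
x^s\quad\text{and}\quad h_r^{s,k},\qquad 1\le k<l,\quad 1\le r\le R,\quad \max\{0,t-T/4\}<s\le t .
\]
The output sees the variables that would be visible to a layer $L+1$ at time $T$.

A \emph{gated network} with gate depth $Q\ge1$ and bound $\Lambda\ge2$ is defined as follows. Starting from the vector $\g^0$ of visible variables, it computes any number of neurons
\begin{equation}\label{eq:gates}
g_i^q=\sigma_{q,i}\big(\langle\w_{q,i},\g^{q-1}\rangle\big)\quad(1\le q\le Q),
\qquad\text{and sets}\qquad A^{t,l}_{ij}=\langle C_{ij},\g^Q\rangle .
\end{equation}
Each $\sigma_{q,i}:\R\to[-\Lambda,\Lambda]$ is an arbitrary $\Lambda$-Lipschitz function, $\|\w_{q,i}\|_1\le\Lambda$, and $\sum_j\|C_{ij}\|_1\le\Lambda$ for every $i$. All of these may depend on $t$ and $l$. The output $y$ is a neuron $g_1^Q$ of the same form. We require $\|\h^{t,l}\|_\infty\le\Lambda$ and $\|J^{t,s,l}\|_\infty\le\Lambda$ on all inputs.

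This definition covers the usual components of Mamba, gated linear attention and DeltaNet~\cite{gu,gla,delta}, as long as their activations and the absolute row sums of their weights are bounded. An activation such as ReLU may be clipped outside the range that it meets. A product is a difference of squares, and normalization with a positive stabilizing constant is built from products, averages and a Lipschitz function. Residual connections and short convolutions use only visible variables. An additive input to the state is absorbed by a constant channel, at a polynomial cost in $\Lambda$. Finally, block-diagonal transitions whose blocks have dimension $d$ and spectral norm at most $1$ satisfy $\|J\|_\infty\le\sqrt d$, for any number of blocks.

\section{Temporal Dependencies Across Several Time-Scales}\label{sec:scales}

The Start-End separation rank of a function of $T$ bits is the rank of a $2^{T/2}\times2^{T/2}$ matrix. For $(-1)^{\sum_t x^tx^{t+T/2}}$ this is a Hadamard matrix, of full rank. Yet an RAC with $O(T^2)$ channels computes this function with two layers: the first stores the Start, and the second multiplies the signs selected by the End. In this section we define a property of dependencies that continues to distinguish depths beyond this point, and construct a task that has it.

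\subsection{Spanning Several Time-Scales}

Fix an integer $p\ge2$. For $l\ge1$ define a time-scale $d_l$, a cut $c_l$ and a length $n_l$ by
\begin{equation}\label{eq:scales}
d_l=\Big\lfloor\tfrac12\,T^{1/p^{\,l-1}}\Big\rfloor,\qquad c_l=T-d_l,\qquad n_l=d_l-d_{l+1}.
\end{equation}
The Start is $\{1,\ldots,c_1\}$, with $c_1=T/2$. \emph{Window $l$} consists of the $n_l$ time-steps $c_l+1,\ldots,c_{l+1}$. The integer $2d_{l+1}^p$ is at most $\frac12T^{1/p^{l-1}}$, so
\begin{equation}\label{eq:gap}
2d_{l+1}^{\,p}\le d_l .
\end{equation}

We define recursively when a function $\varphi:\{0,1\}^{c_{l+1}}\to\{\pm1\}$ \emph{spans $l$ scales}.
\begin{itemize}
\item It spans $0$ scales if its mean is zero under every fixing of the inputs $x^t$ with $t>T/4+1$.
\item For $l\ge1$, write its argument as $(u,v)$, where $v$ is the content of window $l$. It spans $l$ scales if the function $u\mapsto\varphi(u,v)\varphi(u,v')$ spans $l-1$ scales for all but at most a $2^{-\lfloor n_l/2\rfloor}$ fraction of the pairs $(v,v')$.
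\end{itemize}
In words, the effect of changing the latest window depends on the window before it, that dependence depends on the window before that, and so on back to the beginning of the sequence.

\subsection{The Filter Cascade Task}

We view the Start as a signal and each window as a filter over $\mathbb F_2$. For a polynomial $P\in\mathbb F_2[z]$, let $[z^i]P$ denote its coefficients, and set
\[
\langle x,P\rangle=\sum_{i=0}^{T/2-1}x^{i+1}\,[z^i]P\pmod 2,
\qquad
P_l=1+\sum_{i=1}^{n_l-1}x^{c_l+1+i}z^i .
\]
For $m\ge1$ with $d_m\ge1$, the \emph{Filter Cascade Task} is to compute
\begin{equation}\label{eq:task}
F_m(x)=(-1)^{\langle x,\,P_1P_2\cdots P_m\rangle}.
\end{equation}
This is one sample of the signal after it has passed through $m$ filters. The last $d_{m+1}$ inputs are ignored, and give the network spare time before it answers.

\begin{claim}\label{claim:span}
Let $1\le L\le m$. Under every fixing of the inputs after time $c_{L+1}$, the function $F_m$ spans $L$ scales.
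\end{claim}
\begin{proof}
For a non-zero $a\in\mathbb F_2[z]$, let $\ord(a)$ be the least $i$ with $[z^i]a=1$. We show by induction on $l\le L$ that $\varphi_{l,a}=(-1)^{\langle x,aP_1\cdots P_l\rangle}$ spans $l$ scales whenever $\ord(a)\le d_{l+1}/2$.

For $l=0$ we have $\ord(a)\le T/4$, and flipping $x^{\ord(a)+1}$ changes the sign of $\varphi_{0,a}$. For $l\ge1$, linearity gives
\[
\varphi_{l,a}(u,v)\,\varphi_{l,a}(u,v')=\varphi_{l-1,a'}(u),\qquad a'=a\cdot\big(P_l(v)-P_l(v')\big).
\]
The coefficients of $z,\ldots,z^{\lfloor n_l/2\rfloor}$ in $P_l(v)$ and $P_l(v')$ all agree for a $2^{-\lfloor n_l/2\rfloor}$ fraction of the pairs. For every other pair, $a'\ne0$ and $\ord(a')\le d_{l+1}/2+n_l/2=d_l/2$, so the induction hypothesis applies.

After the fixing, $F_m=\varphi_{L,a}$ with $a=P_{L+1}\cdots P_m$, and $\ord(a)=0$.
\end{proof}

\section{Each Time-Scale Costs One Recurrent Layer}\label{sec:results}

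We now state our main results. Section~\ref{sec:rac} gives the depth--width tradeoff for RACs, and Section~\ref{sec:gated} treats gated networks. Each theorem is followed by its implications and an outline of the proof. Full proofs are in Appendices~\ref{app:one} and~\ref{app:two}.

\subsection{Separating Between All Depths of Recurrent Arithmetic Circuits}\label{sec:rac}

\begin{theorem}\label{thm:rac}
Take $p=2$, so that $d_L=\lfloor\frac12T^{1/2^{L-1}}\rfloor$. Let $d_m\ge1$ and $1\le L\le m$.
\begin{enumerate}
\item $F_m$ is computed exactly by an RAC of depth $m+1$ and size at most $(T+2)^2$.
\item $F_m$ is computed exactly by an RAC of depth $L$ and size at most $2^{d_L}(T+2)^2$.
\item The output $y$ of every RAC of depth $L$ and size at most $2^{d_L/256}$ satisfies
\[
\big|\E[\,y\,F_m\,]\big|\le2^{-d_L/10}.
\]
\end{enumerate}
In parts 1 and 2, all weights, states and Jacobian entries lie in $\{0,\pm1\}$.
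\end{theorem}

Taking $m=L$ separates consecutive depths. A depth $L+1$ RAC with $O(T^2)$ channels computes a function on which every depth $L$ RAC of size at most $2^{d_L/256}$ has
\[
\E\big[(y-F_L)^2\big]\ge1-2\cdot2^{-d_L/10}.
\]
The constant zero has error $1$. Since the bound is on approximation, the separation also survives small perturbations of the deep network's weights.

Taking $m$ as large as possible gives a single function that displays the whole tradeoff. The least size $S_L$ of a depth $L\le m$ RAC that computes it satisfies
\[
\frac{d_L}{256}\le\log S_L\le d_L+2\log(T+2).
\]
The constants do not depend on $L$, so the depth may grow with $T$. For any constant $C\ge4$, the least depth at which size $T^C$ suffices is $\log\log T-\log\log\log T+O(1)$. Longer sequences thus require deeper networks, even when there is room to store the entire input.

\begin{proof}[Proof sketch of Theorem~\ref{thm:rac}]
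\leavevmode
\begin{enumerate}
\item The first layer stores the signal as signs. During window $l$, layer $l+1$ multiplies shifted signs of layer $l$, and so applies the filter $P_l$.
\item To manage with $L$ layers, we run one copy of the network for each possible content of windows $L,\ldots,m$, and erase the copies whose guess turns out to be wrong.
\item By Equation~\eqref{eq:linear}, the output is a linear combination of terms $G\cdot H$. Here $G$ is a channel of the top layer at time $c_L$, and $H$ is a Jacobian entry. We know nothing useful about $G$ except that it is bounded and does not depend on window $L$. The Cauchy--Schwarz inequality removes it, and replaces the target by one that spans $L-1$ scales. What remains is a polynomial in the states of the lower $L-1$ layers, and we repeat the argument on each of its monomials.

Suppose that a monomial has degree $D_l$ when layer $l$ is removed. The step loses a factor $S^{O(D_l)}$, which is affordable if $D_l\log S$ is a small fraction of $d_l$. The next degree is $D_{l-1}=2D_ld_l$. Since $d_{l-1}\ge2d_l^2$, the ratio $D_l/d_l$ never increases as we go down. All steps are therefore affordable once $\log S$ is a small fraction of $d_L$. After $L$ steps no layer is left, and the correlation with a function that spans $0$ scales is zero.\qedhere
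\end{enumerate}
\end{proof}

\subsection{Separating Between Depths of Gated Networks}\label{sec:gated}

The hierarchy rests on each layer being linear in its own state. It persists when general non-linearities are placed between the layers. The task becomes easy when a non-linearity is placed inside the recurrence, as in the ReLU RNN $\h^t=\mathrm{ReLU}(W^{\mathrm H}\h^{t-1}+W^{\mathrm I}\ff(x^t))$, $y=\WO\h^T$.

\begin{theorem}\label{thm:gated}
Let $L,Q\ge1$, take $p=4Q\big((L+1)(2Q+5)+3\big)+2$, and assume that $b=d_{L+1}=\lfloor\frac12T^{1/p^L}\rfloor$ is at least $64$.
\begin{enumerate}
\item $F_L$ is computed exactly by a gated network of depth $L+1$, with gate depth $1$, bound $3$ and at most $(T+2)^2$ channels.
\item $F_L$ is computed exactly by a one-layer ReLU RNN with $O(LT^2)$ channels, states in $\{0,1\}$, and weights whose absolute row sums are bounded by an absolute constant.
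\item The output $y$ of every gated network of depth $L$, with gate depth $Q$, bound $\Lambda\le b/2$ and at most $2^b$ channels, satisfies $|\E[\,y\,F_L\,]|\le1/b$.
\end{enumerate}
\end{theorem}

So for all $L$ and $Q$ there is an $\varepsilon>0$ such that one recurrent layer cannot be replaced by $2^{T^\varepsilon}$ channels, norms $T^\varepsilon$, feed-forward blocks of depth $Q$ and a delay of $T^\varepsilon$ steps, all granted together. Non-linear recurrences behave differently: any stack of them can be flattened into one layer with a delay bounded by its depth~\cite{turek}. The network in part 1 uses gates of both signs, as advocated in~\cite{grazzi}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:gated}]
Parts 1 and 2 implement the algorithm of Theorem~\ref{thm:rac}. For part 3 we replace the activations by polynomials. Errors accumulate over $T$ steps, so a uniform accuracy would call for degrees too high for our argument. Instead, at distance $d$ from the end of the sequence we use an error inverse polynomial in $d+b$. These errors are summable over time. The degrees are high only far from the end, where the windows are long enough to pay for them.
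\end{proof}

\section{Discussion}\label{sec:discussion}

The Start-End separation rank measures how much a function depends on its past across one cut, and it explains the gain from the second recurrent layer. We have shown that later layers are explained by the number of time-scales across which a dependency is nested. The Filter Cascade Task needs one layer for the signal and one for each time-scale. A network with fewer layers can do essentially no better than to enumerate the contents of the remaining windows.

The scope of these results has three limits. First, we prove the separation between depths that the conjecture of~\cite{levine} was meant to yield, but we neither prove nor use the conjectured formula for the separation rank. Our separation concerns explicit networks, whereas the theorem of~\cite{levine} concerns almost all weights. Second, our lower bounds restrict magnitudes. The restriction is exponentially generous in Theorem~\ref{thm:rac} and polynomial in Theorem~\ref{thm:gated}. We do not know whether Theorem~\ref{thm:rac} holds for the number of channels alone. Third, the results are asymptotic, and the exponent in Theorem~\ref{thm:gated} is small and not optimized. It would be of interest to determine that exponent, and to test whether trained networks divide time-scales among their layers as our construction does.

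\begin{thebibliography}{99}
\bibitem{bhk} Babai, L., Hayes, T.~P. \& Kimmel, P.~G. (2001) The cost of the missing bit: communication complexity with help. \emph{Combinatorica}, \textbf{21}(4), 455--488.
\bibitem{bns} Babai, L., Nisan, N. \& Szegedy, M. (1992) Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{Journal of Computer and System Sciences}, \textbf{45}(2), 204--232.
\bibitem{cpw} Chen, L., Peng, B. \& Wu, H. (2024) Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
\bibitem{ford} Ford, J. \& G\'al, A. (2013) Hadamard tensors and lower bounds on multiparty communication complexity. \emph{Computational Complexity}, \textbf{22}(3), 595--622.
\bibitem{grazzi} Grazzi, R., Siems, J. et al. (2025) Unlocking state-tracking in linear RNNs through negative eigenvalues. In \emph{International Conference on Learning Representations}.
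\bibitem{gu} Gu, A. \& Dao, T. (2023) Mamba: linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
\bibitem{heo} Heo, G., Ngotiaoco, T., Irie, K., Gershman, S.~J. \& Sabatini, B.~L. (2026) Why depth matters in parallelizable sequence models: a Lie algebraic view. arXiv:2603.05573.
\bibitem{hermans} Hermans, M. \& Schrauwen, B. (2013) Training and analysing deep recurrent neural networks. In \emph{Advances in Neural Information Processing Systems}, 190--198.
\bibitem{levine} Levine, Y., Sharir, O., Ziv, A. \& Shashua, A. (2017) On the long-term memory of deep recurrent networks. arXiv:1710.09431.
\bibitem{lizaire} Lizaire, M., Rizvi-Martel, M., Dupuis, \'E. \& Rabusseau, G. (2026) On the role of depth in the expressivity of RNNs. arXiv:2604.02201.
\bibitem{merrill} Merrill, W., Jiang, H., Li, Y., Lin, A. \& Sabharwal, A. (2026) Why are linear RNNs more parallelizable? arXiv:2603.03612.
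\bibitem{safran} Safran, I. (2026) Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
\bibitem{shak} Shakerinava, M., Khavari, B., Ravanbakhsh, S. \& Chandar, S. (2026) The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
\bibitem{turek} Turek, J.~S., Jain, S., Vo, V., Capot\u a, M., Huth, A.~G. \& Willke, T.~L. (2019) Approximating stacked and bidirectional recurrent architectures with the delayed recurrent neural network. arXiv:1909.00021.
\bibitem{gla} Yang, S., Wang, B., Shen, Y., Panda, R. \& Kim, Y. (2024) Gated linear attention Transformers with hardware-efficient training. In \emph{International Conference on Machine Learning}.
\bibitem{delta} Yang, S., Wang, B., Zhang, Y., Shen, Y. \& Kim, Y. (2024) Parallelizing linear Transformers with the delta rule over sequence length. In \emph{Advances in Neural Information Processing Systems}.
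\bibitem{zubic} Zubi\'c, N., Li, Q., Wang, Y. \& Scaramuzza, D. (2026) On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.
\end{thebibliography}

\appendix

\section{Deferred Proof of Theorem~\ref{thm:rac}}\label{app:one}

Appendix~\ref{app:upper} constructs the networks of parts 1 and 2. Appendix~\ref{app:lower} derives part 3 from a general lemma, which is proved in Appendix~\ref{app:lemma}.

\subsection{Upper Bounds on the Size}\label{app:upper}

We treat all depths $1\le L\le m+1$ together. At first we let the weights depend on time.

Let $v$ be a guess for the inputs at times $c_L+1,\ldots,c_{m+1}$, and let $a=P_L\cdots P_m$ be the product of the filters that it specifies. There are at most $2^{d_L}$ guesses. For $L=m+1$ there is only the empty guess, and $a=1$. We build one copy of the network for each guess.

Each layer of a copy has $T+2$ channels: $\omega$, $\xi$, and $\alpha_k,\beta_k$ for $0\le k<T/2$. Initially $\omega=\alpha_k=1$ and $\xi=\beta_k=0$. The updates are
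\[
\begin{aligned}
\omega^{t,l}&=\omega^{t-1,l}\cdot\omega^{t,l-1},&\qquad
\xi^{t,l}&=\omega^{t-1,l}\cdot\xi^{t,l-1},\\
\beta_k^{t,l}&=\alpha_k^{t-1,l}\cdot\xi^{t,l-1},&
\alpha_k^{t,l}&=\alpha_k^{t-1,l}\cdot M_k^{t,l},
\end{aligned}
\]
where $\omega^{t,0}=f_1(x^t)+f_2(x^t)$ and $\xi^{t,0}=f_2(x^t)$. Hence $\omega^{t,l}=1$, $\xi^{t,l}=x^t$ and $\beta_k^{t,l}=x^t\alpha_k^{t-1,l}$. The multiplier $M_k^{t,l}$ is a linear form in the state of layer $l-1$ at time $t$, so all updates have the form of Equation~\eqref{eq:rac}. It equals $\omega^{t,l-1}=1$ except in the following three cases.
\begin{itemize}
\item In layer $1$, at a time $t\le T/2$ with $[z^{t-1}](z^ka)=1$, it is $f_1(x^t)-f_2(x^t)=(-1)^{x^t}$.
\item In layer $l+1$ with $1\le l<L$, at the time $t=c_l+1+i$ of window $l$, and for $k+i<T/2$, it is
\[
M_k^{t,l+1}=\begin{cases}\alpha_k^{t,l}& i=0,\\ \omega^{t,l}-\xi^{t,l}+\beta_{k+i}^{t,l}& i\ge1.\end{cases}
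\]
\item In layer $L$, at a time $c_L<t\le c_{m+1}$, it is $\xi^{t,L-1}$ if $v$ guesses $x^t=1$, and $\omega^{t,L-1}-\xi^{t,L-1}$ otherwise.
\end{itemize}
We claim that for $1\le l\le L$,
\begin{equation}\label{eq:invariant}
\alpha_k^{c_l,l}=(-1)^{\langle x,\,z^kaP_1\cdots P_{l-1}\rangle}.
\end{equation}
The first case gives this for $l=1$. For $l<L$, the channels $\alpha$ of layer $l$ do not change after time $c_l$. So the multiplier in the second case is $\alpha_{k+i}^{c_l,l}$ if $[z^i]P_l=1$, and is $1$ otherwise. The omitted terms, with $k+i\ge T/2$, have $\langle x,z^{k+i}P\rangle=0$ for every $P$. Multiplying over window $l$ gives Equation~\eqref{eq:invariant} for $l+1$.

By the third case, $\alpha_0^{T,L}$ equals $F_m(x)$ if the guess is correct and $0$ otherwise. The output is the sum of these channels over all copies.

It remains to make the weights independent of time. Give each layer $T+1$ blocks of channels, numbered $0,\ldots,T$. Put the initial state in block $0$ and zeros elsewhere. For $t\ge1$, block $t$ applies the weights of time $t$ to block $t-1$ of its own layer and to block $t$ of the layer below, or to $\ff$ in layer $1$. Block $0$ has zero weights. By induction, at time $t$ block $t$ holds the state described above and all other blocks vanish.

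Each copy now has $(T+1)(T+2)$ channels per layer. The weights, the states and the entries of $\WI{l}\h^{t,l-1}$ lie in $\{0,\pm1\}$. Every row of $\WH{l}$ has at most one non-zero entry. So every row of $A^{t,l}$, and hence of $J^{t,s,l}$, has at most one non-zero entry, which is $\pm1$. This proves parts 1 and 2.\hfill$\square$

\subsection{Lower Bound on the Size}\label{app:lower}

The \emph{mass} of a real polynomial is the sum of the absolute values of its coefficients. Mass is subadditive and submultiplicative. The following lemma holds for every $p\ge2$.

\begin{lemma}\label{lem:main}
Let $K\ge2$, and let $D\ge1$ be an integer with $64D\log K\le d_L$. Consider a depth $L$ network with fixed initial states that obeys Equation~\eqref{eq:linear}. Assume that the entries of its matrices $A^{t,k}$ and its output $y$ are polynomials in their visible variables, and that:
\begin{enumerate}
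\item[(a)] $R\le K$, and all entries of states and Jacobians are at most $K$ in absolute value on all inputs;
\item[(b)] for $1\le k,l\le L$ and $t>c_l$, the entries of $A^{t,k}$ have degree at most $d_l^{\,p-2}$ and mass at most $K^{d_l^{\,p-2}}$;
\item[(c)] $y$ has degree at most $D$ and mass at most $K^D$.
\end{enumerate}
Let $F:\{0,1\}^T\to\{\pm1\}$ span $L$ scales under every fixing of the inputs after time $c_{L+1}$. Then $|\E[yF]|\le2^{-d_L/10}$.
\end{lemma}

To deduce part 3, take an RAC of size $S\le2^{d_L/256}$, and set $p=2$, $D=1$ and $K=S^4$. Then $64D\log K\le d_L$ and (a) holds. The entry $A^{t,l}_{ij}=\WH{l}_{ij}(\WI{l}\h^{t,l-1})_i$ has degree at most $1$. Its mass is at most $S^3$ for $l\ge2$, and at most $3S^2$ for $l=1$. The output has degree at most $1$ and mass at most $S^2$. So (b) and (c) hold, and Claim~\ref{claim:span} gives the hypothesis on $F=F_m$.\hfill$\square$

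\subsection{Proof of the Technical Lemma}\label{app:lemma}

Set $D_L=D$ and $D_{l-1}=2D_ld_l^{\,p-1}$ for $l=L,\ldots,1$. By Equation~\eqref{eq:gap}, $D_{l-1}/d_{l-1}\le D_l/d_l$ for $l\ge2$. Therefore, for $1\le l\le L$,
\begin{equation}\label{eq:budget}
K^{D_l}\le2^{d_l/64},\qquad d_l\ge64,\qquad d_{l+1}\le\sqrt{d_l/2}\le d_l/8 .
\end{equation}

For $0\le l\le L$, an \emph{$l$-probe} is a function of $x^1,\ldots,x^{c_{l+1}}$ obtained as follows. Fix the later inputs to any values, run the network, and read either an input $x^t$ with $t>T/4+1$, or a channel $h_r^{t,k}$ with $1\le k\le l$ at any time $t$. Different probes may fix the later inputs differently. Let
\[
\mu_l=\max_{\varphi,\pi}\big|\E[\varphi\,\pi]\big|,
\]
where $\varphi$ ranges over functions that span $l$ scales, and $\pi$ over products of at most $D_l$ $l$-probes. A $0$-probe depends only on inputs after time $T/4+1$, so $\mu_0=0$. We will prove that for $1\le l\le L$,
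\begin{equation}\label{eq:recursion}
\mu_l^2\le K^{6D_l}\,2^{-\lfloor n_l/2\rfloor}+K^{4D_{l-1}}\mu_{l-1}.
\end{equation}
Fix $\varphi$ and $\pi$. Write their argument as $(u,v)$, where $u$ holds the inputs up to time $c_l$ and $v$ is window $l$.

\paragraph{Splitting at the cut.}
A probe read at a time $t\le c_l$ depends only on $u$. A channel read at a time $t>c_l$ expands as
\[
h_i^{t,k}=\sum_{r=1}^R h_r^{c_l,k}\,J_{ir}^{t,c_l,k},
\]
where $h_r^{c_l,k}$ depends only on $u$. Expanding all such factors writes $\pi$ as a sum of at most $K^{D_l}$ terms $G(u)H(u,v)$. Here $H$ is a product of at most $D_l$ factors. Each factor is an input at a time after $c_l$, or an entry of some $J^{t,c_l,k}$ with $k\le l$, evaluated with the later inputs of its probe. By (a), $|G|,|H|\le K^{D_l}$.

\paragraph{The factor $H$ involves one layer fewer.}
Fix $v$. An entry of $J^{t,c_l,k}$ is a sum of at most $K^{d_l}$ products, each of at most $d_l$ entries of matrices $A^{s,k}$ with $s>c_l\ge T/2$. The variables visible to these matrices are inputs at times after $T/4+1$, and channels of layers below $k\le l$. As functions of $u$, they are all $(l-1)$-probes. By (b), each factor of $H$ is thus a polynomial in $(l-1)$-probes of degree at most $d_l^{\,p-1}$ and mass at most $K^{d_l}K^{d_l^{\,p-1}}\le K^{2d_l^{\,p-1}}$.

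It follows that for any $v,v'$, the product $H(u,v)H(u,v')$ is a polynomial in $(l-1)$-probes of degree at most $2D_ld_l^{\,p-1}=D_{l-1}$ and mass at most $K^{2D_{l-1}}$.

\paragraph{Removing the factor $G$.}
By the Cauchy--Schwarz inequality,
\[
\begin{aligned}
\big|\E[\varphi\,G\,H]\big|^2
&\le K^{2D_l}\,\E_u\Big[\big(\E_v[\varphi(u,v)H(u,v)]\big)^2\Big]\\
&=K^{2D_l}\,\E_{v,v'}\,\E_u\big[\varphi(u,v)\varphi(u,v')\,H(u,v)H(u,v')\big].
\end{aligned}
\]
If $u\mapsto\varphi(u,v)\varphi(u,v')$ spans $l-1$ scales, the previous step bounds the inner expectation by $K^{2D_{l-1}}\mu_{l-1}$. The other pairs form at most a $2^{-\lfloor n_l/2\rfloor}$ fraction, and for them the inner expectation is at most $K^{2D_l}$. Summing over the at most $K^{D_l}$ terms of $\pi$ gives
\[
\mu_l^2\le K^{4D_l}\Big(K^{2D_l}2^{-\lfloor n_l/2\rfloor}+K^{2D_{l-1}}\mu_{l-1}\Big).
\]
Since $2D_l\le D_{l-1}$, this proves Equation~\eqref{eq:recursion}.

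\paragraph{Solving the recursion.}
We show by induction that $\mu_l\le2^{-d_l/8}$ for $1\le l\le L$. By Equation~\eqref{eq:budget}, $n_l\ge7d_l/8$. So the first term of Equation~\eqref{eq:recursion} is at most
\[
2^{3d_l/32-7d_l/16+1/2}=2^{1/2-11d_l/32}.
\]
The second term is zero for $l=1$. For $l\ge2$ it is at most $2^{d_{l-1}/16-d_{l-1}/8}\le2^{-d_l/2}$. As $d_l\ge64$, we get $\mu_l^2\le2^{2-11d_l/32}\le2^{-d_l/4}$.

Finally, fix the inputs after time $c_{L+1}$. By (c), $y$ is then a polynomial in $L$-probes of degree at most $D$ and mass at most $K^D$. Its correlation with $F$ is therefore at most $K^D\mu_L\le2^{d_L/64-d_L/8}\le2^{-d_L/10}$ in absolute value. Averaging over the fixed inputs proves the lemma.\hfill$\square$

\section{Deferred Proof of Theorem~\ref{thm:gated}}\label{app:two}

\subsection{The Two Constructions}

The construction of Appendix~\ref{app:upper} is valid for every $p$. We use it with $L$ filters and $L+1$ layers.

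For part 1, let the gate neuron $g_i^1$ be $(\WI{l}\h^{t,l-1})_i$, clipped to $[-1,1]$. For $l\ge2$ its weight vector has $\ell_1$ norm at most $3$, and for $l=1$ it is a $2$-Lipschitz function of $x^t$. Then $A_{ij}^{t,l}=\WH{l}_{ij}g_i^1$, the states and Jacobians have $\|\cdot\|_\infty\le1$, and the output is a single channel. This is a gated network with gate depth $1$ and bound $3$.

For part 2, consider the $(L+1)T/2$ bits $B_k^{t,l}=(1-\alpha_k^{t,l})/2$ of the time-dependent construction. They vanish at time $0$. At time $t$, each is a function of $x^t$ and of two bits of time $t-1$. The RNN has clock channels $\chi_0,\ldots,\chi_T$, which form a shift register whose only non-zero entry at time $t$ is $\chi_t=1$. For each $t\ge1$, each $k,l$, and each of the at most $8$ patterns of three bits that give $B_k^{t,l}=1$, it also has a channel, initially zero, with the update
\[
\mathrm{ReLU}\big(\chi_{t-1}+e_1+e_2+e_3-3\big).
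\]
Here $e_j$ is the $j$-th bit or its complement, according to the pattern. A bit of time $t-1$ is read as the sum of its channels, and constants are supplied by $f_1+f_2=1$. By induction, at time $t$ the channels of $B_k^{t,l}$ sum to its value, and the channels belonging to other times vanish. The output $\chi_T-2B_0^{T,L+1}$ equals $F_L$. There are $O(LT^2)$ channels, and all row sums are bounded by an absolute constant.\hfill$\square$

\subsection{Lower Bound for Gated Networks}

We approximate the given network by one to which Lemma~\ref{lem:main} applies. Set
\[
\gamma=2Q+5,\qquad \kappa=(L+1)\gamma,\qquad \lambda=(2\kappa+6)Q,\qquad \rho_t=T-t+b .
\]
Then $p=2\lambda+2$ and $\rho_t\ge b\ge2\Lambda$.

\paragraph{Polynomial activations.}
Consider an activation $\sigma$ used at time $t$, counting the output as time $T$. Let $N=\rho_t^{2\kappa+6}$, and define a Bernstein polynomial $\tilde\sigma$ by
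\[
\tilde\sigma(2\Lambda^2\tau)=\sum_{j=0}^N\binom Nj\Big(\frac{1+\tau}2\Big)^j\Big(\frac{1-\tau}2\Big)^{N-j}\sigma\Big(2\Lambda^2\,\frac{2j-N}N\Big).
\]
For $|\tau|\le1$ this equals $\E[\sigma(2\Lambda^2Y)]$, where $Y$ is the average of $N$ independent signs of mean $\tau$. Since $\E|Y-\tau|\le N^{-1/2}$, on the interval $[-2\Lambda^2,2\Lambda^2]$ we have
\[
|\tilde\sigma|\le\Lambda,\qquad|\tilde\sigma-\sigma|\le2\Lambda^3N^{-1/2}\le\rho_t^{-\kappa}.
\]
Replace every $\sigma$ by $\tilde\sigma$ and keep the initial states. We mark the quantities of the new network by tildes.

As a polynomial in $\tau$, the sum above has degree at most $N$ and mass at most $\Lambda2^N\le2^{2N}$. The linear form $\tau=\langle\w,\g\rangle/(2\Lambda^2)$ has mass at most $1$. By induction on $q$, a neuron of level $q$ is a polynomial in the visible variables of degree at most $N^q$ and mass at most $2^{2(N+\cdots+N^q)}\le2^{4N^q}$. Since $N^Q=\rho_t^\lambda$,
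\begin{equation}\label{eq:degree}
\text{the entries of $\tilde A^{t,l}$ have degree at most $\rho_t^\lambda$ and mass at most $2^{5\rho_t^\lambda}$.}
\end{equation}
The same bounds hold for $\tilde y$, with $\rho_T=b$.

Suppose that the visible variables of the two networks differ by at most $\eta\le1$. Then every activation is evaluated in $[-2\Lambda^2,2\Lambda^2]$. Each level multiplies the error by at most $\Lambda^2$ and adds at most $\rho_t^{-\kappa}$, so
\begin{equation}\label{eq:gateerror}
\|\tilde\g^Q-\g^Q\|_\infty\le\Lambda^{2Q}\big(\eta+\rho_t^{-\kappa}\big).
\end{equation}

\paragraph{Accumulation of errors.}
We prove by induction on $l=1,\ldots,L$ that, on every input and for all $0\le s\le t\le T$,
\begin{equation}\label{eq:error}
\|\tilde\h^{t,l}-\h^{t,l}\|_\infty\le\rho_t^{\,l\gamma-\kappa},\qquad
\|\tilde J^{t,s,l}-J^{t,s,l}\|_\infty\le\rho_t^{\,l\gamma-\kappa}.
\end{equation}
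Let $\theta=\kappa-(l-1)\gamma\ge2$. As $\rho_t$ decreases with $t$, the hypothesis for the lower layers shows that all variables visible to layer $l$ at time $t$ have error at most $\rho_t^{-\theta}$. For $l=1$ they have no error. Equations~\eqref{eq:gates} and~\eqref{eq:gateerror} then give
\[
\|\tilde A^{t,l}-A^{t,l}\|_\infty\le2\Lambda^{2Q+1}\rho_t^{-\theta}.
\]
We now use induction on $t$, the case $t=0$ being trivial, together with the telescoping identity
\[
\tilde J^{t,s,l}-J^{t,s,l}=\sum_{r=s+1}^tJ^{t,r,l}\big(\tilde A^{r,l}-A^{r,l}\big)\tilde J^{r-1,s,l}.
\]
Equation~\eqref{eq:error} at earlier times gives $\|\tilde J^{r-1,s,l}\|_\infty\le2\Lambda$. Also $\sum_{r\le t}\rho_r^{-\theta}\le\sum_{j\ge\rho_t}j^{-\theta}\le2\rho_t^{1-\theta}$. Hence
\[
\|\tilde J^{t,s,l}-J^{t,s,l}\|_\infty\le8\Lambda^{2Q+3}\rho_t^{1-\theta}.
\]
Applying the case $s=0$ to $\h^{0,l}$ bounds the error of the state by $8\Lambda^{2Q+4}\rho_t^{1-\theta}$. Since $\rho_t\ge2\Lambda$, both bounds are at most $\rho_t^{2Q+5-\theta}=\rho_t^{\,l\gamma-\kappa}$. This proves Equation~\eqref{eq:error}.

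In particular, all states and Jacobian entries of the new network are at most $2\Lambda$ in absolute value. The variables visible to the output have error at most $b^{-\gamma}$, so Equation~\eqref{eq:gateerror} gives
\[
|\tilde y-y|\le2\Lambda^{2Q}b^{-\gamma}\le b^{-5}.
\]

\paragraph{Applying the lemma.}
Take $K=2^b$ and $D=b^\lambda$. Condition (a) holds because $R\le K$ and $2\Lambda\le K$. For $l\le L$ and $t>c_l$ we have $\rho_t\le d_l+b\le d_l^2$, and so $\rho_t^\lambda\le d_l^{\,p-2}$. Since $K\ge2^5$, Equation~\eqref{eq:degree} gives (b) and (c). By Equation~\eqref{eq:gap} and $b\ge64$,
\[
64D\log K=64\,b^{\lambda+1}\le b^{\,p}\le d_L .
\]
Lemma~\ref{lem:main} and Claim~\ref{claim:span} now yield $|\E[\tilde yF_L]|\le2^{-d_L/10}$. As $d_L\ge b^2$, we conclude that
\[
\big|\E[yF_L]\big|\le b^{-5}+2^{-b^2/10}\le1/b .\tag*{$\square$}
\]

\end{document}
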